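# Optimal local matching of random graphs via iterated degree profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two correlated Erdős–Rényi graphs on $n$ vertices, of average degree $d$, that differ in a fraction $\delta$ of their edges. Ding, Ma, Wu and Xu recover the vertex correspondence from 2-hop neighborhoods when $\delta=O(\log^{-2}n)$ and from 3-hop neighborhoods when $\delta=O(\log^{-2}d)$. They ask what larger neighborhoods can achieve. We determine the noise threshold at every fixed radius $r$ with $d^r\le n^c$. It is $\Theta(\log d/\log^2n)$ for $r=2$ and $(\pi^2/12+o(1))/\log^{(r-1)}n$ for $r\ge3$, where $\log^{(k)}$ is the $k$-fold logarithm. For $r\le3$ these formulas assume that $d$ exceeds a power of $\log n$. For $r\ge4$ they hold down to the information-theoretic limit on $d$. At constant noise, radius $\log^*n-O(1)$ is necessary, and radius $\log^*n+O(1)$ suffices for every correlation above Otter's threshold. The algorithms take $\tilde O(n^2)$ time and extend to all edge densities up to $1/2$. When $d$ is polynomial in $n$, a variant succeeds strictly below Otter's threshold within the $\tilde O(nd^2+n^2)$ running time of degree profile matching.

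## 1 Introduction

Graph matching asks for the hidden correspondence between the vertices of two graphs that are noisy copies of each other. It arises in de-anonymization, in the alignment of biological networks, and in computer vision. The worst-case problem is intractable, so much of the theory concerns random instances. Many algorithms for such instances score each pair of vertices by comparing their neighborhoods, and then keep the best pairs. This paper determines how far such an algorithm must look in order to withstand a given level of noise.

### 1.1 Correlated Erdős–Rényi model

**Definition 1** (Model $\mathcal G(n,q;s)$). Let $\pi^*$ be an unknown permutation of $[n]$. The adjacency matrices $A,B$ are such that the pairs $(A_{ij},B_{\pi^*(i)\pi^*(j)})$, $i<j$, are i.i.d. Each entry is $\mathrm{Bern}(q)$, and the two entries of a pair both equal 1 with probability $qs$.

Put $d=nq$ and $\delta=1-s$. The correlation coefficient of a pair is $\rho=1-\delta/(1-q)$. We call $(i,\pi^*(i))$ a *true pair* and every other $(i,k)$ a *fake pair*. Our algorithms assume, for a fixed $\epsilon\in(0,1)$, that
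$$q\le 1/2,\qquad ds\ge(1+\epsilon)\log n. \tag{1}$$
The second condition is necessary for exact recovery up to the factor $1+\epsilon$ [CK17].

**Definition 2** (Local scores). A score matrix $S$ has *radius* $r$ if $S_{ik}$ is a function, the same for all $i,k$, of the unlabeled rooted balls of radius $r$ around $i$ in $A$ and around $k$ in $B$. The function may be random and the vertices may carry i.i.d. marks, both independent of the graphs. The score *separates* if every true pair scores higher than every fake pair.

If $S$ separates, its $n$ largest entries give $\pi^*$.

### 1.2 Main results

The main theorem of Ding, Ma, Wu and Xu [DMWX21] gives exact recovery in three regimes:

- $\delta\lesssim\log^{-2}n$ and $d\gtrsim\log^2n$, by a score of radius 2, in time $\tilde O(nd^2+n^2)$;
- $\delta\lesssim\log^{-2/3}n$ for dense graphs;
- $\delta\lesssim\log^{-2}d$ for sparse graphs, by a score of radius 3.

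Let $\alpha\approx0.3383$ be Otter's constant, the radius of convergence of the generating function of unlabeled rooted trees [Ott48]. Below, $c_*,C_*>0$ are absolute constants and $C_\epsilon$ depends only on $\epsilon$.

**Theorem 1.** *Assume (1) and one of the following.*

*(a) $r=2$, $d\ge\log^{C_*}n$, and $1-\rho\le c_*\log d/\log^2n$.*

*(b) $r=3$ and $1-\rho\le c_*/\log\log n$.*

*(c) $r\ge3$ is fixed, $d\ge\log^{C_\epsilon}n$ in case $r=3$, and*
$$1-\rho\le(1-\epsilon)\frac{\pi^2}{12\log^{(r-1)}n}.$$

*(d) $r=\log^*n+C_\epsilon$ and $\rho\ge\sqrt\alpha+\epsilon$.*

*Then a randomized $\tilde O(n^2)$-time algorithm computes a score that separates with high probability. If $d^r\le n^{c_*}$, the score has radius $r$. Otherwise it depends on the two balls of radius $r$ and on $\mathrm{polylog}(n)$ graph-wide averages.*

The noise level in (b) already exceeds that of all three regimes of [DMWX21]. The next result shows that Theorem 1 is optimal. Under its assumptions, $1-\rho=(1+o(1))\delta$.

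**Theorem 2.** *Assume $d\ge\log n$, $d^r\le n^{1/20}$, and one of the following.*

*(a) $r=2$ and $\delta\ge C_*\log d/\log^2n$.*

*(b) $r\ge3$ is fixed and $\delta\ge(1+\epsilon)\pi^2/(12\log^{(r-1)}n)$.*

*(c) $3\le r\le\log^*n-C_\epsilon$ and $\delta\ge\epsilon$.*

*Let $S$ be any score of radius $r$, efficiently computable or not. With high probability, $\pi^*(i)$ is the unique maximizer of $k\mapsto S_{ik}$ for only $o(n)$ vertices $i$, and $\pi^*$ is not the unique maximizer of $\sum_iS_{i\pi(i)}$.*

Theorem 2 concerns balls that are typically trees. Once short cycles are available, we can pass Otter's threshold without exceeding the running time of [DMWX21].

**Theorem 3.** *There are constants $\alpha_\ell<\alpha$ for $\ell\ge3$, with $\alpha_3\le0.33$, such that the following holds for fixed $\ell$ and $\epsilon$. If $q\le1/2$, $d^\ell\ge n^{1+\epsilon}$ and $\rho\ge\sqrt{\alpha_\ell}+\epsilon$, then $\pi^*$ can be recovered with high probability in time $\tilde O(nd^2+n^2)$.*

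We do not determine the leading constant at radius 2, or at radius 3 when $d$ is a small power of $\log n$. Unlike [DMWX21], we give no rate for the failure probability. Theorem 2 does not apply to algorithms that refine a partial matching globally.

### 1.3 Key algorithmic ideas and techniques

A degree profile records sums, over the neighbors of a vertex, of functions of their degrees. We iterate this operation. In each round, every vertex applies an orthonormal family of functions to its current vector, and the results are summed over neighborhoods.

The vectors of a true pair are nearly Gaussian. With Hermite polynomials as the functions, round 2 produces coordinates with correlations $\rho,\rho^2,\rho^3,\dots$. Round 3 produces one coordinate for each integer partition, and the squared correlations add up to
$$\rho^2\prod_{a\ge1}(1-\rho^{2a})^{-1}=\exp\Big(\frac{\pi^2+o(1)}{12(1-\rho)}\Big).$$
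Each further round roughly exponentiates this sum. Matching becomes possible when the sum reaches the order of $\log n$.

Two issues must be resolved. First, we need bounded, low-dimensional features that preserve the constant $\pi^2/12$. Second, the messages are dependent. We color the vertices at random and let each message avoid the color of its recipient. Given the rest of the graphs, the vector of a vertex is then a sum of independent terms, at any density.

### 1.4 Further related work

**Noise tolerance.** A spectral method tolerates inverse polylogarithmic noise [FMWX23]. Mao, Rudelson and Tikhomirov reached $\delta=(\log\log n)^{-C}$ [MRT21]. For sparse graphs they later reached a small constant $\delta$, using neighborhoods of depth $O(\log\log n)$ and a global refinement [MRT23]. Mao, Wu, Xu and Yu [MWXY23] reached $\rho^2>\alpha$ in polynomial time, with an exponent that diverges at the threshold. Cheng, Wang and Ying [CWY26] obtained time $n^{2+o(1)}$ above this threshold for polylogarithmic $d$, using depth $(\log n)^{1/3}$ and a seeded completion.

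For polynomial $d$, Ding and Li [DL23] handle every constant correlation. They enumerate tuples of seeds, so the exponent of their running time is large and depends on $\rho$. The contribution of Theorem 3 is therefore its running time. For sparse graphs, [DDL23] gives low-degree evidence of hardness below Otter's threshold.

**Ideas we use.** The expansion indexed by trees and its Gaussian limit are due to Ganassali, Massoulié and Semerjian [GMS22]. Their second moment formula is the basis of Theorem 2(b,c), and our proof of part (a) adapts their generating function argument. Offsetting weak correlations by a growing dimension appears in [MRT23, DL23]. Random colors come from color coding [AYZ95], which [MWXY23] also uses. Our covariance recursion is a form of state evolution [BM11]. Algorithm 2 follows the 3-hop algorithm of [DMWX21] and the dangling-tree test of [GM20]. Counts of subgraphs with cycles were used for matching in [BCL+19].

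### 1.5 Notation and organization

Let $\log^*x$ be the least $k$ with $\log^{(k)}x\le1$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The constants $c,C>0$ may change from line to line. Running times count real arithmetic operations. The univariate functions of Section 2 do not depend on the graphs and are treated as precomputed.

Section 2 treats the Gaussian limit. Section 3 gives the algorithms and Section 4 the proofs. Standard tools are collected in Appendix A.

## 2 Warm-up: Correlated Gaussian vectors

### 2.1 Towers of feature maps

A *feature map* is a smooth $f:\mathbb R^m\to\mathbb R^{m'}$ whose coordinates are orthonormal under $N(0,I)$. Its *size* $M(f)$ is the largest of $2$, $m$, $m'$ and the sup norms of all partial derivatives of order 0 to 3 of its coordinates. For symmetric $0\preceq\Sigma\preceq I$, let $X,Y$ be jointly Gaussian standard vectors with $\mathbb EXY^\top=\Sigma$, and put $\Psi_f(\Sigma)=\mathbb Ef(X)f(Y)^\top$. Then
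$$0\preceq\Gamma\preceq\Sigma\preceq I\quad\Longrightarrow\quad0\preceq\Psi_f(\Gamma)\preceq\Psi_f(\Sigma)\preceq I. \tag{2}$$
To see this, write $X=U+V+W$ and $Y=U+V+W'$, with independent Gaussian summands of covariances $\Gamma$, $\Sigma-\Gamma$ and $I-\Sigma$. The matrices $\Psi_f(\Gamma)$, $\Psi_f(\Sigma)$ and $I$ are the second moments of $\mathbb E[f(X)\mid U]$, $\mathbb E[f(X)\mid U,V]$ and $f(X)$.

A *tower* of height $h\ge2$ consists of feature maps $f_t:\mathbb R^{m_t}\to\mathbb R^{m_{t+1}}$ for $1\le t<h$, with $m_1=1$. Its *cost* is $\Lambda=\prod_tM(f_t)$. For $\theta\in(0,1)$ put
$$\Gamma_1=\theta,\qquad\Gamma_{t+1}=\theta\,\Psi_{f_t}(\Gamma_t). \tag{3}$$
The *strength* of the tower at $\theta$ is $(\operatorname{tr}\Gamma_h)^2/m_h$. It is at most $m_h$.

**Proposition 1.** *For all large $\lambda$, there is a tower of strength at least $\lambda$ at $\theta$ in each of the following cases.*

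*(i) $\theta=1-cR^2/\lambda^2$ with $1\le R^2\le\lambda$. The height is 2 and $\Lambda\le C\lambda^4e^{R^2/4}$.*

*(ii) $\theta=e^{-\beta}$ with $\beta=(1-\epsilon)\pi^2/(12\log^{(h-2)}\lambda)$ and $h\ge3$ fixed. The height is at most $h$ and $\Lambda\le\lambda^{O_\epsilon(1)}$.*

*(iii) $\theta>\sqrt\alpha$ is fixed. The height is at most $\log^*\lambda+O_\theta(1)$ and $\Lambda\le\lambda^{O_\theta(1)}$.*

### 2.2 Two ways to extend a tower

**Lemma 1** (Hermite step). *Let $\gamma_1,\dots,\gamma_m\in(0,1]$, $J\ge1$, $\zeta\in(0,1)$ and $\eta=\zeta\min_a\gamma_a^J$. There is a feature map $f$ with coordinates indexed by $\nu\in\{0,\dots,J\}^m$, of size at most $(2^J/\eta)^{Cm}$, such that $\Gamma\succeq\operatorname{diag}(\gamma_a)$ implies*
$$\Psi_f(\Gamma)\succeq(1-\zeta)^m\operatorname{diag}\Big(\prod_a\gamma_a^{\nu_a}\Big).$$

*Proof.* Let $H=(H_0,\dots,H_J)$ be the orthonormal Hermite polynomials, so that $\Psi_H(\gamma)=\operatorname{diag}(\gamma^l)$. Let $0\le\psi\le1$ be a smooth cutoff, equal to 1 on $[-R,R]$ and to 0 outside $[-R-1,R+1]$, with its first three derivatives bounded by $C$. Take $R^2=C(J+\log(1/\eta))$. For a unit vector $v$, Hölder's inequality and hypercontractivity give
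$$\|(1-\psi)\langle v,H\rangle\|_2\le3^{J/2}\,\mathbb P\{|X|>R\}^{1/4}\le\eta/6.$$
The Gram matrix $Q$ of $\psi H$ therefore satisfies $(1-\eta/6)^2I\preceq Q\preceq I$. The feature map $g=Q^{-1/2}\psi H$ has $\|\langle v,g-H\rangle\|_2\le\eta/2$, so
$$\Psi_g(\gamma_a)\succeq\operatorname{diag}(\gamma_a^l)-\eta I\succeq(1-\zeta)\operatorname{diag}(\gamma_a^l).$$
Cramér's bound $|H_l(x)|\le2e^{x^2/4}$ and the identity $H_l'=\sqrt l\,H_{l-1}$ give $M(g)\le(2^J/\eta)^C$. Put $f_\nu(x)=\prod_ag_{\nu_a}(x_a)$. Then $\Psi_f(\operatorname{diag}(\gamma_a))=\bigotimes_a\Psi_g(\gamma_a)$, and (2) completes the proof. ∎

**Lemma 2** (Amplification). *Let $\theta\ge1/2$. Suppose a tower ends in dimension $N_0$ with $\Gamma_h\succeq\gamma_0I$, where $\gamma_0>0$ and $S_0=N_0\gamma_0^2$ is large in terms of $\epsilon$. If $\log^{(p)}\lambda\le S_0^{1-\epsilon}$, then at most $p$ further maps raise the strength to at least $\lambda$. They multiply the cost by at most $\lambda^{8\log N_0/(\epsilon\log S_0)}$.*

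*Proof.* We may assume $S_0<\lambda$, so $p\ge1$. The function $g(x)=\sin x/\sqrt{e^{-1}\sinh1}$ has unit norm, is odd, and is bounded by 2 along with its derivatives. Also $\Psi_g(\gamma)=\sinh\gamma/\sinh1\ge2\gamma/3$.

At step $t$, take the features $\prod_{a\in I}g(x_a)$ over all sets $I$ of $k_t$ coordinates. They are orthonormal. The new dimension is $N_t=\binom{N_{t-1}}{k_t}$, and the new matrix dominates $\gamma_tI$ with $\gamma_t=(\gamma_{t-1}/3)^{k_t}$. Hence $S_t=N_t\gamma_t^2$ satisfies $S_t\ge(S_{t-1}/(9k_t))^{k_t}$. With $P_t=k_1\cdots k_t$ and $P_0=1$,
$$\frac{\log S_t}{P_t}\ge\log S_0-\sum_{u\le t}\frac{\log(9k_u)}{P_{u-1}}.$$

Choose $k_1=\lceil S_0^{1-\epsilon}\rceil\ge3$ and $k_{u+1}=\lceil e^{k_u}\rceil$. The first term of the sum is at most $(1-\epsilon)\log S_0+3$. For $u\ge2$, the $u$th term is at most $2/P_{u-2}$, and these bounds add up to at most 3. So the right side is at least $b:=\frac\epsilon2\log S_0\ge6$. Inductively, this also gives $9k_t\le S_{t-1}\le N_{t-1}$, so every step is well defined.

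Since $k_p\ge\log\lambda$, there is a first $t\le p$ with $bP_t\ge\log\lambda$. Lower $k_t$ to the least integer for which this inequality holds. Then $k_t\ge2$, $S_t\ge\lambda$, and $bP_t\le2\log\lambda$. The $u$th new map has size at most $N_0^{P_u}$, so the cost grows by at most $N_0^{2P_t}\le\lambda^{4\log N_0/b}$. ∎

### 2.3 Proof of Proposition 1

(i) Let $m=\lceil16\lambda\rceil$ and $w=R/m$. Fix a nonzero smooth $\psi$ supported in $[0,1]$. For $a\in[m]$, let $g_a$ be the multiple of $\psi(x/w-a+1)$ with unit Gaussian norm. These functions are orthonormal, and the map $f_1=(g_a)$ has size at most $Cw^{-7/2}e^{R^2/4}+m$.

Since $wR\le1$, the Gaussian density varies by a factor at most $e$ on each support. Thus $\mathbb Eg_a'(X)^2\le C/w^2$. The Hermite expansion and the inequality $\theta^l\ge1-l(1-\theta)$ give
$$\Psi_{g_a}(\theta)\ge1-(1-\theta)\,\mathbb Eg_a'(X)^2\ge1/2$$
for small $c$. So $\operatorname{tr}\Gamma_2\ge m/4$, and the strength is at least $m/16$.

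(ii) Fix a large integer $J$, then a small $\zeta$, and let $N=\lfloor J/\beta\rfloor$. Lemma 1 in dimension one, with degree $N-1$, gives $\Gamma_2\succeq(1-\zeta)\operatorname{diag}(\theta,\dots,\theta^N)$. A second application, with degree $J$, gives $\Gamma_3\succeq\operatorname{diag}(\gamma_\nu)$, where
$$\gamma_\nu=(1-\zeta)^{N(J+1)}\,\theta^{1+\sum_aa\nu_a},\qquad\nu\in\{0,\dots,J\}^N.$$
Because $\theta^N\ge e^{-J}$, both maps have size $e^{O(1/\beta)}=\lambda^{O(1)}$. As $\beta\to0$,
$$\beta\log\sum_\nu\gamma_\nu^2\longrightarrow2J(J+1)\log(1-\zeta)+\int_0^J\log\Big(\sum_{l=0}^Je^{-2lu}\Big)du.$$
As $J\to\infty$, the integral increases to $-\int_0^\infty\log(1-e^{-2u})\,du=\pi^2/12$.

Sort the $\gamma_\nu$ in decreasing order. By the bound on harmonic sums, some $N_0$ satisfies
$$N_0\gamma_{(N_0)}^2\ge\frac{\sum_\nu\gamma_\nu^2}{1+N\log(J+1)}.$$
Keep only the first $N_0$ coordinates. For suitable $J$ and $\zeta$ we get $\log S_0\ge(1-\epsilon/2)\pi^2/(12\beta)$ and $\log N_0=O(1/\beta)$. In particular, $\log^{(h-3)}\lambda\le S_0^{1-\epsilon/2}$. Apply Lemma 2 with $\epsilon/2$ and $p=h-3$.

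(iii) Let $a_K$ be the number of unlabeled rooted trees with $K$ vertices. Since $\theta^2>\alpha$, we can fix $K$ so that $a_K\theta^{2K}$ is as large as we wish. Let $\mathcal T_1$ consist of the one-vertex tree. Let $\mathcal T_{t+1}$ consist of the trees with at most $K$ vertices whose branches at the root all lie in $\mathcal T_t$.

A tree $T\in\mathcal T_{t+1}$ is determined by the multiplicities $\nu$ of its branches, and its number of vertices is $|T|=1+\sum_{T'}\nu_{T'}|T'|$. Apply Lemma 1 repeatedly with $J=K$, keeping the coordinates indexed by $\mathcal T_{t+1}$. For small $\zeta$ this gives $\Gamma_{K+1}\succeq\frac12\operatorname{diag}(\theta^{|T|})$. At this level keep the trees with $|T|=K$, so that $S_0=a_K\theta^{2K}/4$. Apply Lemma 2 with $\epsilon=1/2$ and $p=\log^*\lambda$. ∎

## 3 Matching algorithms for correlated Erdős–Rényi graphs

### 3.1 Preliminary definitions

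Let $\bar A_{ij}=(A_{ij}-q)/\sqrt{d(1-q)}$ for $i\ne j$, and $\bar A_{ii}=0$. Fix a tower of height $h$ and an integer $L\ge2h$. Give each vertex $j$ of $A$ an independent uniform color $\chi(j)\in[L]$.

For $1\le t\le h$, let $D$ range over sets of $h-t+1$ colors, and put $\kappa_t=1-(h-t+1)/L$. If $\chi(j)\in D$, set $F_j^t(D)=0$. For $\chi(j)\notin D$ and $\chi(i)\in D$, set $F_j^1(D)=1$ and
$$F_j^t(D)=f_{t-1}\big(x_j^{t-1}(D\cup\{\chi(j)\})\big)\quad(t\ge2),\qquad x_i^t(D)=\frac1{\sqrt{\kappa_t}}\sum_{l}\bar A_{il}F_l^t(D). \tag{4}$$
By induction, *$F^t(D)$ depends only on the colors and on the edges among vertices whose colors lie outside $D$.*

The *signature* of $i$ is $x_i=x_i^h(\{\chi(i)\})\in\mathbb R^m$, where $m=m_h$. Define $\bar B$, $G_j^t$, $y_k^t$ and $y_k$ from $B$ in the same way, with an independent coloring $\chi'$.

The sum in (4) is a multiple of $\sum_{l\sim i}F_l^t(D)-d\,\bar F^t(D)$, where $\bar F^t(D)=\frac1n\sum_lF_l^t(D)$. These averages are the only nonlocal quantities. To remove them, simulate an independent colored $G(n,q)$ and use its averages in their place. This gives *local signatures* $\tilde x_i$ and $\tilde y_k$, which are functions of colored balls of radius $h$.

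Fix a small absolute constant $c_0$ and a large absolute constant $C_0$. Call the parameters *admissible* if $q\le1/2$, $d\ge\log n$, the tower has strength at least $\lambda\ge C_0$ at some $\theta$, and
$$\rho(1-h/L)\ge\theta,\qquad\Lambda L\le d^{c_0}. \tag{5}$$

### 3.2 Matching via iterated degree profiles

**Algorithm 1.**
1. Compute all signatures. Use the local ones if $d^h\le n^{c_0}$.
2. Let $S_{ik}$ be the inner product of the signatures of $i$ in $A$ and of $k$ in $B$.
3. Output the $n$ pairs with the largest scores.

**Theorem 4** (Guarantee for Algorithm 1). *If the parameters are admissible and $\lambda\ge C_0\log n$, then $S$ separates with high probability.*

The running time is $\tilde O(n^2)$ whenever $\Lambda$ and $L^h$ are polylogarithmic.

### 3.3 Sparse graphs: Matching via neighbors' signatures

When $d$ is close to $\log n$, (5) rules out $\lambda\ge C_0\log n$. We then use a weaker tower and spend one more hop. Let $A^U$ be $A$ with all edges meeting the vertex set $U$ deleted, and define $B^U$ likewise.

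**Algorithm 2.**
1. For each $(i,k)$, join a neighbor $j$ of $i$ in $A$ to a neighbor $j'$ of $k$ in $B$ if $\langle\tilde x_j,\tilde y_{j'}\rangle>\frac12\sqrt{\lambda m}$. Here the local signatures are evaluated in $A^{\{i\}}$ and $B^{\{k\}}$.
2. Let $W_{ik}$ be the size of a maximum matching in this bipartite graph.
3. Output the $n$ pairs with the largest $W_{ik}$.

**Theorem 5** (Guarantee for Algorithm 2). *Assume (1), $d=\log^{O(1)}n$ and $d^h=n^{o(1)}$. If the parameters are admissible and $\lambda\ge C_0\log d$, then $W$ separates with high probability.*

The score $W$ has radius $h+1$. With high probability, each of the $O(nd)$ signatures takes time $n^{o(1)}$ and each $W_{ik}$ takes polylogarithmic time. The total is $\tilde O(n^2)$.

### 3.4 Denser graphs: Combining with cycle counts

Fix $\ell\ge3$. For $\chi(i)\in D$, let
$$z_i(D)=\sqrt{\frac n{2\omega}}\sum\bar A_{ij_1}\bar A_{j_1j_2}\cdots\bar A_{j_{\ell-1}i},\qquad\omega=\prod_{p=0}^{\ell-2}\Big(1-\frac{|D|+p}L\Big).$$
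The sum runs over $j_1,\dots,j_{\ell-1}$ with distinct colors outside $D$. Define $z_k'$ from $B$ likewise.

**Algorithm 3.** Run Algorithm 1 with the nonlocal signatures, appending $z_j(D\cup\{\chi(j)\})$ to the argument of $f_{t-1}$ in (4).

The maps $f_t$ now have domain $\mathbb R^{m_t+1}$, and (3) becomes $\Gamma_{t+1}=\theta\,\Psi_{f_t}(\Gamma_t\oplus\theta^\ell)$.

## 4 Analysis

By relabeling, we take $\pi^*$ to be the identity. Call a graph *tame* if its degrees are at most $10d$. For $d\ge\log n$, the Chernoff bound shows that $G(n,q)$ is tame with probability at least $1-n^{-5}$.

### 4.1 Proof of Theorem 4

The following lemmas assume admissible parameters and are proved in Section 4.4. There we also define the event $\mathcal E$, which has probability $1-o(1)$.

**Lemma 3** (True pairs). *For every $i$, $\ \mathbb P\{\mathcal E,\ \langle x_i,y_i\rangle<\frac23\sqrt{\lambda m}\}\le Ce^{-c\lambda}$.*

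**Lemma 4** (Fake pairs). *For every $i\ne k$, $\ \mathbb P\{\mathcal E,\ \langle x_i,y_k\rangle>\frac13\sqrt{\lambda m}\}\le Ce^{-c\lambda}$.*

**Lemma 5** (Local signatures). *If $d^h\le n^{c_0}$, then with high probability $|\langle\tilde x_i,\tilde y_k\rangle-\langle x_i,y_k\rangle|\le1$ for all $i,k$.*

For $\lambda\ge C_0\log n$ we have $Ce^{-c\lambda}\le n^{-3}$. Since $\sqrt{\lambda m}\ge\lambda$, a union bound proves Theorem 4. ∎

### 4.2 Proof of Theorem 5

Let $H_U$ be the set of all $(j,j')\in[n]^2$ whose local signatures in $A^U$ and $B^U$ have inner product above $\frac12\sqrt{\lambda m}$. Here $Ce^{-c\lambda}\le d^{-10}$. By Lemmas 3–5 and Markov's inequality, with high probability $H_\emptyset$ contains at most $n^2d^{-9}$ fake pairs and misses at most $nd^{-9}$ true pairs.

In a tame graph, deleting the edges at two vertices changes only $n^{o(1)}$ local signatures. So with high probability the following event $\mathcal E_U$ holds for all $|U|\le2$ simultaneously: $A^U$ and $B^U$ are tame, $|H_U|\le n^2d^{-8}$, and $H_U$ misses at most $nd^{-8}$ true pairs. Both $\mathcal E_U$ and $H_U$ are independent of the edges meeting $U$. Put $b=\lceil\log n/\log\log n\rceil$.

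*True pairs.* The score $W_{ii}$ is at least the number of $j$ with $(j,j)\in H_{\{i\}}$ and $A_{ij}=B_{ij}=1$. On $\mathcal E_{\{i\}}$, this number is conditionally binomial with mean at least $(1+\epsilon/2)\log n$. By the Chernoff bound, it is at most $2b$ with probability at most $n^{-1-\epsilon/2+o(1)}$.

*Fake pairs.* Let $U=\{i,k\}$. Call a neighbor of $i$ *exceptional* if it is within distance $h$ of $k$ in $A^{\{i\}}$. On $\mathcal E_{\{i\}}$ there are $n^{o(1)}$ vertices within this distance, and they are determined independently of the edges at $i$. Hence $i$ has three or more exceptional neighbors with probability at most $n^{-3+o(1)}$. The same holds for $k$ in $B$, with the roles of $i$ and $k$ exchanged.

The remaining neighbors lie outside $U$, and their signatures equal those computed in $A^U$ and $B^U$. On $\mathcal E_U$, the conditional expected number of matchings of size $b$ among them is at most
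$$(|H_U|\,q^2)^b\le d^{-6b}\le n^{-6}.$$
By a union bound, with high probability all fake pairs have $W_{ik}\le b+3$ and all true pairs have $W_{ii}>2b$. ∎

### 4.3 Proof of Theorem 1

(a) Use Proposition 1(i) with $\lambda=C_0\log n$ and $R^2=c_0\log d$, and take $L=\lceil\lambda^3\rceil$. Then $\Lambda L\le C\lambda^7d^{c_0/4}$. So (5) holds for large $C_*$ and small $c_*$, and Theorem 4 applies.

(c), (d) Take $L=\lceil(\log\log n)^2\rceil$. For (c), use Proposition 1(ii) with $\epsilon/2$. For (d), use Proposition 1(iii) with $\theta=\sqrt\alpha+\epsilon/2$. There are two cases.

- If $d\ge\log^{C_\epsilon}n$, take $\lambda=C_0\log n$ and height at most $r$. Then $\Lambda L\le\log^{O_\epsilon(1)}n\le d^{c_0}$ for large $C_\epsilon$. Use Theorem 4.
- Otherwise take $\lambda=C_0\log d=\Theta(\log\log n)$ and height at most $r-1$; note that $r\ge4$ here. Then $\Lambda L\le(\log\log n)^{O(1)}\le d^{c_0}$. Use Theorem 5.

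In (c), the iterated logarithm of $\lambda$ that defines $\beta$ equals $(1+o(1))\log^{(r-1)}n$ in both cases, and $h/L=o(\beta)$. In (d), $h/L=o(1)$. This verifies the first condition in (5). Also $L^h\le\log n$.

(b) If $d\ge\log^{C_{1/2}}n$, apply (c) with $\epsilon=1/2$. Otherwise use Proposition 1(i) with $\lambda=C_0\log d$ and $R^2=c_0\log d$, and take $L=\lceil\lambda^3\rceil$. Then $1-\theta\asymp1/\log\log n$, so (5) holds for small $c_*$. Theorem 5 gives a score of radius 3. ∎

### 4.4 Proofs of Lemmas 3, 4 and 5

For Lemmas 3 and 4 we condition on the colors. With high probability, each class $\{j:\chi(j)=a,\ \chi'(j)=a'\}$ has $(1\pm n^{-1/4})n/L^2$ elements. We assume this and include it in $\mathcal E$.

Let $\mathbb E_i$ integrate out $(A_{ij},B_{ij})_{j\ne i}$, with all other entries fixed. The $\mathbb E_i$ are commuting orthogonal projections on $L^2$. Write $M_t=M(f_t)$, so that $f_t$ is bounded by $M_t^2$ and is $M_t^2$-Lipschitz. Note that $h\le2^{h-1}\le\Lambda$. All exponents $O(1)$ in this subsection are absolute.

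We have $\mathbb E\bar A_{ij}^2=1/n$, $\mathbb E\bar A_{ij}\bar B_{ij}=\rho/n$ and $|\bar A_{ij}|\le d^{-1/2}$. If the vectors $u_j$ do not depend on the edges at $i$, expanding the fourth power gives
$$\mathbb E_i\Big|\sum_j\bar A_{ij}u_j\Big|^4\le3\Big(\frac1n\sum_j|u_j|^2\Big)^2+\frac1{nd}\sum_j|u_j|^4\le\frac4n\sum_j|u_j|^4. \tag{6}$$

**Deleting a vertex.** A superscript $-v$ means that (4) is run with every $F_v^t(D)$ set to zero. For $i\ne v$, the resulting quantities at $i$ do not depend on the edges at $v$. We have
$$\sqrt{\kappa_t}\,(x_i^t-x_i^{t,-v})=\bar A_{iv}F_v^t+\sum_{j\ne v}\bar A_{ij}(F_j^t-F_j^{t,-v}).$$
Let $\sigma_t$ be the maximum of $\|x_i^t(D)-x_i^{t,-v}(D)\|_4$ over $D$ and $i\ne v$. By (6),
$$\sigma_t\le\sqrt2\,\Lambda^2(nd)^{-1/4}+2M_{t-1}^2\sigma_{t-1},$$
where the last term is absent for $t=1$. Hence, for $i\ne v$ and in either graph,
$$\|x_i^t-x_i^{t,-v}\|_4+\|F_i^t-F_i^{t,-v}\|_4\le\Lambda^{O(1)}(nd)^{-1/4}. \tag{7}$$

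**Conditional covariances.** Suppose $\chi(i)\in D$ and $\chi'(i)\in D'$. Under $\mathbb E_i$, the vector $(x_i^t(D),y_i^t(D'))$ is a sum of independent centered terms. Its covariance is
$$K_t(D,D')=\frac1{n\kappa_t}\sum_j\begin{pmatrix}F_jF_j^\top&\rho F_jG_j^\top\\ \rho G_jF_j^\top&G_jG_j^\top\end{pmatrix},\qquad F_j=F_j^t(D),\quad G_j=G_j^t(D').$$
Define $\Sigma_1=\rho\kappa_1$ and $\Sigma_{t+1}=\rho\kappa_{t+1}\Psi_{f_t}(\Sigma_t)$. By (2) and (5), $\Sigma_t\succeq\Gamma_t$. Let $\bar K_t$ have diagonal blocks $I$ and off-diagonal blocks $\Sigma_t$. We claim that
$$e_t:=\max_{D,D'}\|K_t(D,D')-\bar K_t\|_2\le\Lambda^{O(1)}d^{-1/4}. \tag{8}$$

The balance of the colors gives $e_1=O(n^{-1/4})$. For the inductive step, consider one entry of $K_{t+1}$. Up to the factor $\rho$, it has the form $(n\kappa_{t+1})^{-1}\sum_{j\in V}\phi(x_j^t,y_j^t)$, where $\phi$ is a product of two coordinates of $f_t$. Up to an error $n^{-1/4}$, the ratio $|V|/n$ equals $\kappa_{t+1}$ for diagonal blocks and $\kappa_{t+1}^2$ for off-diagonal blocks. For a diagonal block, $\phi$ ignores one of its arguments, and the color set of that argument may be chosen freely.

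Let $\xi_j=\phi(x_j^t,y_j^t)-\mathbb E\phi(N(0,\bar K_t))$. Since $\mathbb E|\bar A_{ij}|^3\le1/(n\sqrt d)$, fact (A1) gives
$$\|\mathbb E_j\xi_j\|_2\le\eta:=M_t^{O(1)}e_t+\Lambda^{O(1)}d^{-1/2}. \tag{9}$$
For $k\ne j$, $\mathbb E_k\xi_j$ is the best $L^2$ approximation of $\xi_j$ that ignores the edges at $k$. So (7) gives $\|\xi_j-\mathbb E_k\xi_j\|_2\le\Lambda^{O(1)}d^{-1/2}$. Because the projections commute,
$$\mathbb E[(\mathbb E_k\xi_j)(\mathbb E_j\xi_k)]=\mathbb E[(\mathbb E_j\xi_j)(\mathbb E_k\xi_k)]\le\eta^2.$$
Therefore $\mathbb E\xi_j\xi_k\le\eta^2+\Lambda^{O(1)}d^{-1/2}$, and $\|\frac1n\sum_{j\in V}\xi_j\|_2\le\eta+\Lambda^{O(1)}d^{-1/4}$. Summing over the entries gives $e_{t+1}\le M_t^{O(1)}e_t+\Lambda^{O(1)}d^{-1/4}$. Iterating proves (8).

**The event $\mathcal E$.** We require, for all colors $a,a'$ and all vertices $v$, that
$$|K_h(\{a\},\{a'\})-\bar K_h|\le1,\qquad\frac1n\sum_j|G_j^h(\{a'\})-G_j^{h,-v}(\{a'\})|^2\le1. \tag{10}$$
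By (8), the first family of conditions fails with probability at most $L^2\Lambda^{O(1)}d^{-1/2}$. In the second family, the term $j=v$ contributes at most $\Lambda^4/n\le1/2$. By (7), the rest has second moment at most $\Lambda^{O(1)}/(nd)$. So the second family fails with probability at most $L\Lambda^{O(1)}/d$. Both bounds are $o(1)$ for small $c_0$.

Below we apply (A2) under $\mathbb E_i$ or $\mathbb E_k$, with $u=\sqrt\lambda/100\le\sqrt m$. All summands have norm at most $C\Lambda^2/\sqrt d\le m^{-1/2}$. Each application uses only conditions in (10) that do not involve the edges being integrated, and it fails with probability at most $Ce^{-c\lambda}$.

*Proof of Lemma 3.* By (10), $\|K_h\|\le3$, so the vectors $Z=x_i\pm y_i$ have conditional covariance of norm at most 6. By (A2), both satisfy
$$\big||Z|^2-\mathbb E_i|Z|^2\big|\le u(2\sqrt{6m}+u)\le6u\sqrt m.$$
Also $\mathbb E_i\langle x_i,y_i\rangle\ge\operatorname{tr}\Sigma_h-\sqrt m\ge\sqrt{\lambda m}-\sqrt m$. Polarization gives
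$$\langle x_i,y_i\rangle\ge\sqrt{\lambda m}-\sqrt m-3u\sqrt m\ge\tfrac23\sqrt{\lambda m}.\qquad∎$$

*Proof of Lemma 4.* By (10), $\mathbb E_k|y_k|^2\le2m$ and $\mathbb E_k|y_k-y_k^{-i}|^2\le2$. Fact (A2) gives $|y_k|\le3\sqrt m$ and $|y_k-y_k^{-i}|\le2u$. Hence $|y_k^{-i}|\le5\sqrt m$.

Under $\mathbb E_i$, the vector $y_k^{-i}$ is constant. Apply (A2) to $x_i$ and to its projection on the line spanned by $y_k^{-i}$. This gives $|x_i|\le3\sqrt m$ and $|\langle x_i,y_k^{-i}\rangle|\le2u|y_k^{-i}|$. Therefore
$$\langle x_i,y_k\rangle\le2u\cdot5\sqrt m+3\sqrt m\cdot2u\le\tfrac13\sqrt{\lambda m}.\qquad∎$$

*Proof of Lemma 5.* Here the colors are random again. In a tame graph, the absolute row sums of $\bar A$ are $O(\sqrt d)$. Each $f_t$ is bounded by $d$ and is $d$-Lipschitz.

Take two tame colored graphs that differ in one edge or one color. Let $\Delta_t$ be the sum over $j$ and $D$ of the distances between their values of $F_j^t(D)$. Treating separately the at most two vertices directly affected, (4) gives $\Delta_1\le L^h$ and $\Delta_{t+1}\le d^2\Delta_t+4dL^h$. So each average $\bar F^t(D)$ changes by at most $d^{O(h)}/n$.

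Resampling an edge indicator changes it with probability at most $2q$. The Efron–Stein inequality therefore yields
$$\mathbb E|\bar F^t(D)-\mathbb E\bar F^t(D)|^2\le(n^2q+n)\frac{d^{O(h)}}{n^2}+O(d^2n^{-3})\le\frac{d^{O(h)}}n.$$
By Chebyshev's inequality, with high probability all averages for $A$, $B$ and the simulated graph are within $n^{-1/3}$ of their common means.

On this event, and for tame $A$, the errors $\varepsilon_t=\max_{i,D}|x_i^t(D)-\tilde x_i^t(D)|$ satisfy $\varepsilon_t\le d^2(\varepsilon_{t-1}+n^{-1/3})$, with $\varepsilon_0=0$. Thus $\varepsilon_h\le d^{O(h)}n^{-1/3}$, and the same holds for $B$. Since $|x_i|,|y_k|\le d^2$, the lemma follows for small $c_0$. ∎

### 4.5 Proof of Theorem 2

Consider a Galton–Watson tree, cut at depth $r$, with three types of edges. Each vertex has independent $\mathrm{Poi}(ds)$, $\mathrm{Poi}(d\delta)$ and $\mathrm{Poi}(d\delta)$ numbers of children, joined to it in both graphs, in $A$ only, and in $B$ only. Let $\mathsf P$ be the joint law of the unlabeled components of the root in $A$ and in $B$. Let $\mathsf Q$ be the product of its marginals, and let $\mathcal L=d\mathsf P/d\mathsf Q$.

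**Lemma 6.** *Under the assumptions of Theorem 2, $\mathsf P\{\mathcal L>n^{1/5}\}\to0$.*

*Proof of Theorem 2.* Let $N=2\lfloor n^{1/4}\rfloor$. With high probability, no vertex in $N$ independent copies of the three-type tree has more than $20d$ children. The copies then have at most $v=2N(20d)^r\le n^{1/3}$ vertices in total.

Explore the union of $A$ and $B$, whose edge probability is $p\le2q$, to depth $r$ from the vertices $1,\dots,N$. While at most $v$ vertices have been found, each offspring law is within $(v+1)p$ of the Poisson law in total variation. An additional edge among these vertices has probability at most $v^2p=o(1)$. So the $N$ pairs of balls can be coupled with i.i.d. pairs $(T_i,T_i')\sim\mathsf P$, with error $o(1)$. Independent marks do not change $\mathcal L$.

If $(T_1,T_1')$ had law $\mathsf Q$, exchangeability would make $S_{11}$ the strict maximum of $S_{11},\dots,S_{1N}$ with probability at most $1/N$. By Lemma 6 and a change of measure, the actual probability is at most $o(1)+n^{1/5}/N=o(1)$. Symmetry and Markov's inequality give the first assertion.

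For the second, with high probability some $N/2$ of the pairs all have $\mathcal L\le n^{1/5}$. If the identity is the unique optimal assignment, it is also the unique optimal assignment on these indices. For a fixed set of $N/2$ indices, this has probability at most $1/(N/2)!$ under $\mathsf Q$. The actual probability is therefore at most
$$o(1)+2^Nn^{N/10}/(N/2)!=o(1).\qquad∎$$

*Proof of Lemma 6 in cases (b) and (c).* By [GMS22, Theorem 4], $\mathcal L(t,t')=\sum_Ts^{|T|-1}\varphi_T(t)\varphi_T(t')$. Here $T$ ranges over unlabeled rooted trees of depth at most $r$, and the $\varphi_T$ are orthonormal under the marginal law. Hence
$$\Phi_r:=\mathbb E_{\mathsf P}\mathcal L=\sum_{\operatorname{depth}T\le r}s^{2(|T|-1)}=\prod_{\operatorname{depth}T\le r-1}(1-s^{2|T|})^{-1}.$$
It follows that $\log\Phi_{t+1}\le\Phi_t/\delta$, and that
$$\log\Phi_2\le-\sum_{a\ge1}\log(1-e^{-2\delta a})\le\frac{\pi^2}{12\delta}.$$
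Put $u_t=20\Phi_t/\delta$. Then $u_{t+1}\le u_te^{u_t/20}\le e^{u_t}$. In both cases, $u_2\le20\delta^{-1}e^{\pi^2/(12\delta)}\le\log^{(r-2)}n$ for large $n$. So $u_{r-1}\le\log n$ and $\Phi_r\le e^{u_{r-1}/20}\le n^{1/20}$. Markov's inequality completes the proof. ∎

*Proof of Lemma 6 in case (a).* A tree of depth 2 is described by the numbers $N_x$ of children of the root that have $x$ children. These are independent Poisson variables with means $\mu_x=d\,\mathbb P\{\mathrm{Poi}(d)=x\}$.

Let $P_s$ be the Markov kernel $x\mapsto\mathrm{Bin}(x,s)+\mathrm{Poi}(d(1-s))$. It is reversible with respect to $\mu$, and $P_s^l=P_{s^l}$. The number of shared children of types $(x,y)$ is Poisson with mean $s\mu_xP_s(x,y)$. Define the symmetric operator $R_{xy}=s\sqrt{\mu_x/\mu_y}\,P_s(x,y)$, whose norm is at most $s$.

Let $I=\{x:|x-d|\le3\sqrt{d\log d}\}$, and let $R_I$ be the principal submatrix of $R$ on $I$. For $u\in\mathbb R^I$, set
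$$g_u(N)=\prod_{x\in I}(1+u_x/\sqrt{\mu_x})^{N_x}e^{-u_x\sqrt{\mu_x}}.$$
The Poisson generating function gives $\mathbb Eg_u(N)g_v(N)=e^{\langle u,v\rangle}$ and $\mathbb E_{\mathsf P}g_u(N)g_v(N')=e^{\langle u,R_Iv\rangle}$.

Write $g_u=\sum_\nu\varphi_\nu u^\nu/\sqrt{\nu!}$, using the coordinates of $u$ in an orthonormal eigenbasis of $R_I$ with eigenvalues $\gamma_a$. Comparing coefficients shows that the $\varphi_\nu$ are orthonormal and that
$$\mathbb E_{\mathsf P}\varphi_\nu(N)\varphi_{\nu'}(N')=\mathbf 1_{\{\nu=\nu'\}}\prod_a\gamma_a^{\nu_a}.$$
The $\varphi_\nu$ span the polynomials in $(N_x)_{x\in I}$, which are dense in $L^2$. By Parseval's identity, the likelihood ratio of the counts indexed by $I$ has second moment $\Phi=\prod_a(1-\gamma_a^2)^{-1}$ under $\mathsf Q$.

Apply Jensen's inequality $\langle v,Rv\rangle^{2l}\le\langle v,R^{2l}v\rangle$ to the eigenvectors of $R_I$. Since the atoms of $\mathrm{Poi}(\mu)$ are at most $\mu^{-1/2}$, and $1-s^{2l}\ge2l\delta s^{2l}$, we get
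$$\operatorname{tr}R_I^{2l}\le\sum_{x\in I}s^{2l}P_{s^{2l}}(x,x)\le\frac{|I|\,s^{2l}}{\sqrt{d(1-s^{2l})}}\le\frac{|I|}{\sqrt{2ld\delta}}.$$
Consequently, for large $C_*$,
$$\log\Phi=\sum_{l\ge1}\frac{\operatorname{tr}R_I^{2l}}l\le C\sqrt{\frac{\log d}\delta}\le\frac{\log n}{20}.$$

Let $E=\{\mathcal L>n^{1/5}\}$, so that $\mathsf Q(E)\le n^{-1/5}$. Let $E'$ be the event that the pair lies in $E$ after all branches with types outside $I$ are removed. Under either law there are no such branches, with probability $1-o(1)$. Under $\mathsf Q$, their absence is independent of $E'$. Thus $\mathsf Q(E')\le2n^{-1/5}$, and by Cauchy–Schwarz,
$$\mathsf P(E)\le o(1)+\sqrt{\Phi\,\mathsf Q(E')}=o(1).\qquad∎$$

### 4.6 Proof of Theorem 3

**The threshold.** Allow each vertex of a rooted tree to carry any number of loops. The weight $|T|$ is the number of vertices plus $\ell$ times the number of loops. The generating function by weight satisfies
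$$\tau_\ell(x)=\frac x{1-x^\ell}\exp\Big(\sum_{p\ge1}\frac{\tau_\ell(x^p)}p\Big).$$
Let $\alpha_\ell$ be the larger of $1/4$ and its radius of convergence. It is nondecreasing in $\ell$.

Let $\tau$ be the generating function of trees without loops, and put $R(x)=\sum_{p\ge2}\tau(x^p)/p$. If $\tau_\ell(x)<\infty$, then
$$\frac{xe^{R(x)}}{1-x^\ell}\le\tau_\ell(x)e^{-\tau_\ell(x)}\le\frac1e. \tag{11}$$
Since $\tau(\alpha)=1$ [Ott48], we have $\alpha e^{R(\alpha)}=1/e$. So (11) fails slightly below $\alpha$, and $\alpha_\ell<\alpha$. For $\ell=3$ and $x=0.33$, we have $R(x)\ge(x^2+x^4)/2+x^3/3+x^4/4>0.075$. The left side of (11) then exceeds $0.368>1/e$, so $\alpha_3\le0.33$.

**Parameters and running time.** We may assume that $\epsilon\le1/3$ and that $\ell\ge3$ is the least integer with $d^\ell\ge n^{1+\epsilon}$. Take $\theta=\sqrt{\alpha_\ell}+\epsilon/2$, $\lambda=C_0\log n$ and $L=\lceil(\log\log n)^2\rceil$.

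The proof of Proposition 1(iii) applies to trees with loops, with the number of loops at the root as the Hermite degree in the extra coordinate. The maps from Lemma 2 ignore that coordinate. We obtain a tower of strength at least $\lambda$, with $\Lambda$ and $L^h$ polylogarithmic.

To compute $z$, fix the colors along the cycle. We need the diagonal of a product of $\ell$ blocks of $A-q\mathbf 1\mathbf 1^\top$. On expanding, every term that contains $\mathbf 1\mathbf 1^\top$ has rank at most one and is computed in time $O(n^2)$. The remaining term counts cycles. In a tame graph, it is computed in time $O(nd^{\lceil\ell/2\rceil})$ by counting the two halves of the cycle from each vertex. This is $O(nd^2)$ for $\ell\le4$. For $\ell\ge5$, minimality gives $d^{\lceil\ell/2\rceil}\le d^{3(\ell-1)/4}\le n$, so it is $O(n^2)$.

**Correctness.** In the rest of the proof, $c>0$ may depend on $\ell$ and $\epsilon$. We prove (7) with right side $n^{-1/4-c}$, and (9) with $\eta=M_t^{O(1)}e_t+n^{-c}$. The limiting recursion is now
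$$\Sigma_{t+1}=\rho\kappa_{t+1}\Psi_{f_t}(\Sigma_t\oplus\omega\rho^\ell),$$
and $\Sigma_t\succeq\Gamma_t$ still holds because $\omega\to1$. Given these two bounds, the argument of Section 4.4 yields $e_t\le n^{-c}$ and $\mathbb P(\mathcal E)\to1$. The proofs of Lemmas 3 and 4 are then unchanged, and a union bound finishes the proof.

*Path sums.* Fix a sequence of $p+1$ distinct colors running from $\chi(i)$ to $\chi(v)$, with $p<\ell$. Let $U_{iv}$ be the sum of the products of $\bar A$ along the paths from $i$ to $v$ with these colors. Then
$$\mathbb EU_{iv}^2\le n^{-1},\qquad\mathbb EU_{iv}^4=\tilde O(n^{-2}+n^{-1}d^{-p}). \tag{12}$$
The first bound follows from orthogonality, and the second is clear for $p=1$. For $p>1$, write $U_{iv}=\sum_j\bar A_{ij}U_{jv}'$, where $\sum_j(U_{jv}')^2\le\|\bar A\|^{2p-2}$. The second bound follows by induction from (A4) and the first inequality in (6). Both bounds persist if some $\bar A_{ij}$ in row $i$ are replaced by independent $N(0,1/n)$ variables.

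*Proof of the new (7).* Cut each cycle through $i$ and $v$ at these two vertices. This writes $z_i-z_i^{-v}$ as $O(\sqrt n)$ times a sum of $\tilde O(1)$ products of two path sums, of lengths $p$ and $\ell-p$. The two factors use disjoint sets of edges, so they are independent. By (12),
$$\mathbb E(z_i-z_i^{-v})^4=\tilde O\big((nd)^{-1}+d^{-\ell}\big)\le n^{-1-c}.$$
Adding this contribution to the recursion for $\sigma_t$ proves the bound.

*Proof of the new (9).* Let $V=(x_i^t,y_i^t,z_i,z_i')$. Write $z_i=n\sum_{j,l}Q_{jl}\bar A_{ij}\bar A_{il}$, and define $Q'$ likewise. The matrix $Q$ is symmetric, has zero diagonal, and does not depend on the edges at $i$. Moreover, $\sqrt{2\omega n}\,Q$ is a sum of $\tilde O(1)$ products of $\ell-2$ blocks of $\bar A$. By (A4), every fixed moment of $\sqrt n\|Q\|$ is $\tilde O(1)$. We approximate $\mathbb E_i\phi(V)$ in three steps.

First, replace the pairs $(\bar A_{ij},\bar B_{ij})$, one at a time, by Gaussian pairs with the same covariance. The vector $V$ is affine in the $j$th pair, with coefficient matrix $\partial_j$, say. The entries of $\partial_j$ that come from $x$ and $y$ are $\tilde O(1)$. Those from $z$ and $z'$ are $O(\sqrt n)$ times sums of $\tilde O(1)$ path sums of length $\ell-1$. By (12) and Cauchy–Schwarz, $\mathbb E|\partial_j|^3=\tilde O((1+nd^{1-\ell})^{1/2})$. Taylor's formula bounds the $L^1$ norm of the total error by
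$$\tilde O\big(d^{-1/2}(1+nd^{1-\ell})^{1/2}\big)\le n^{-c}.$$

Second, each coordinate of $V$ is now a linear or centered quadratic form in a standard Gaussian vector. The conditional variance of $\langle\nabla V_a,\nabla V_b\rangle$ is zero if both forms are linear. With $\varsigma=\|Q\|+\|Q'\|$, it is $\tilde O(\varsigma^2)$ if one form is quadratic and $O(n\varsigma^4)$ if both are. By (A3), replacing $V$ by a Gaussian vector with the same conditional covariance costs $\tilde O(n^{-1/2})$ in $L^1$.

Third, this covariance is the direct sum of $K_t$ and the $2\times2$ matrix with entries $2\operatorname{tr}Q^2$, $2\rho^2\operatorname{tr}QQ'$ and $2\operatorname{tr}Q'^2$. Distinct cycles give orthogonal terms, and the colors are balanced. So these entries have means $1$, $\omega\rho^\ell$ and $1$, up to $O(n^{-1/4})$. Resampling one vertex pair has an effect with probability $O(q)$. It then changes $\bar A$ and $\bar B$ by matrices of rank at most 2 and norm $O(d^{-1/2})$. Each trace changes by
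$$\tilde O\big(n^{-1}d^{-1/2}(1+\|\bar A\|+\|\bar B\|)^{2\ell}\big),$$
where the norms may be computed with that entry set to zero. By Efron–Stein and (A4), each trace has variance $\tilde O(1/n)$. By (A1), replacing the three entries by $1$, $\omega\rho^\ell$ and $1$ costs $\tilde O(n^{-1/4})$ in $L^1$.

Since $|\phi|=\tilde O(1)$, the total error of the three steps is also at most $n^{-c}$ in $L^2$. Finally, replacing $K_t$ by $\bar K_t$ costs $M_t^{O(1)}e_t$, again by (A1). This proves the new (9), and with it Theorem 3. ∎

## Appendix A: Auxiliary results

In (A1) and (A3), $\phi:\mathbb R^m\to\mathbb R$ has second and third partial derivatives bounded by $b$.

**(A1)** Gaussian interpolation gives $|\mathbb E\phi(N(0,K))-\mathbb E\phi(N(0,\bar K))|\le bm|K-\bar K|$. If $V=\sum_jZ_j$ is a sum of independent centered vectors and has covariance $K$, Lindeberg's replacement gives
$$|\mathbb E\phi(V)-\mathbb E\phi(N(0,K))|\le Cbm^{3/2}\sum_j\mathbb E|Z_j|^3.$$

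**(A2)** Let $Z\in\mathbb R^m$ be a sum of independent centered vectors of norm at most $m^{-1/2}$, with $\|\operatorname{Cov}Z\|\le6$. Then, for $0\le u\le\sqrt m$,
$$\mathbb P\{\,\big||Z|-\|Z\|_2\big|\ge u\}\le Ce^{-cu^2}.$$
Indeed, apply the two-sided Talagrand inequality [KR05] to $|Z|=\sup_{|v|=1}\langle v,Z\rangle$. For summands of norm at most $a$, it gives
$$\mathbb P\{\,\big||Z|-\mathbb E|Z|\big|\ge u\}\le2\exp\Big(-\frac{cu^2}{\|\operatorname{Cov}Z\|+a\,\mathbb E|Z|+au}\Big).$$
Here $a\,\mathbb E|Z|\le\sqrt6$. Integrating the tail shows that $\operatorname{Var}|Z|\le C$, so $\mathbb E|Z|$ and $\|Z\|_2$ differ by at most $C$.

**(A3)** [NP12, Section 6.1] Suppose each coordinate of $V\in\mathbb R^m$ is a linear form or a centered quadratic form in a standard Gaussian vector. Then
$$|\mathbb E\phi(V)-\mathbb E\phi(N(0,\operatorname{Cov}V))|\le bm^2\max_{a,a'}\big(\operatorname{Var}\langle\nabla V_a,\nabla V_{a'}\rangle\big)^{1/2}.$$

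**(A4)** For $q\le1/2$ and $d\ge1$, the matrix Bernstein inequality [Tro12] gives $\mathbb P\{\|\bar A\|\ge u\}\le2n\exp(-u^2/(2+u))$. Hence $\mathbb E\|\bar A\|^p=O(\log^pn)$ for every fixed $p$.
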